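# Quasi-Likelihood Estimation with Two Moments and an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The fitted values of a correct $d$-parameter linear model have risk at most $\sigma^2d$ for every design, provided that the errors are uncorrelated with variances at most $\sigma^2$. We show that ordinary quasi-Poisson regression has a similar guarantee, with one logarithmic factor. Let the responses be independent and nonnegative, with log-linear means $m_i$ and variances at most $\sigma^2m_i$. For every design, the expected deviance between the fitted and true means is at most a constant times
$$\sigma^2\min\{n,\ d\log(enS/d)\},\qquad S=\max(1,\max_i m_i/\sigma^2).$$
For $d\ge3$, this is the exact worst-case order. A corresponding bound in probability does not involve $S$. No higher moments, leverage conditions or lower bounds on the means are needed.

The upper bounds extend to the variance functions $t^{2-\alpha}$, $0<\alpha\le1$, with canonical link and a factor $1/\alpha$. They also extend to quasi-binomial regression, with a second logarithm. For the Poisson variance function we obtain an oracle inequality, which gives risk bounds for local polynomial and additive fits under any design.

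**Keywords and Phrases.** Quasi-likelihood, generalized linear models, heavy tails, finite-sample risk, local polynomial fitting, additive models.

## 1 Introduction

Quasi-likelihood (Wedderburn, 1974) carries least squares over to responses whose variance depends on their mean. Its attraction is that only two moments have to be modeled. The quasi-Poisson fit, for example, is routinely applied to nonnegative data that are far from Poisson (Gourieroux, Monfort and Trognon, 1984; Santos Silva and Tenreyro, 2006). It is therefore natural to ask how much of the theory of least squares survives.

Asymptotically, a great deal survives. See McCullagh (1983) for parametric models and Fan, Heckman and Wand (1995) for local polynomial fitting. Fan and Chen (1997), the starting point of this paper, showed that one Newton step from a local least-squares fit has the limit distribution of the local quasi-likelihood estimator. Their theorem needs only $2+\varepsilon$ moments. It does not cover sparse windows or means near zero, which they handled in practice by ridge terms and other adjustments.

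For the fitted values of least squares, the design causes no difficulty: the bound $E\|\hat m-m\|^2\le\sigma^2d$ always holds. The finite-sample results that we know for generalized linear models require more.

- Spokoiny (2012), van de Geer and Müller (2012) and Ostrovskii and Bach (2021) impose conditions on the design and on the tails of the errors or scores.
- Hellinger bounds for maximum likelihood (van de Geer, 2000) use the full likelihood.
- Baraud and Chen (2020) obtain bounds of order $d\log n$ for every design, using a different, robust estimator. Their bounds include the squared Hellinger distance from the true laws to an exponential family. When only two moments are specified, that term can be of order $n$.

There is also reason to doubt that two moments suffice. Quasi-likelihood fits a nonlinear family of mean vectors, and nonlinear least squares can lose a power of $n$ under heavy tails (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). Section 5 shows that this happens even for log-quadratic means.

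We prove that the quasi-Poisson estimator escapes this loss. At any fixed confidence level, its deviance from the true means is $O(\sigma^2d\log n)$. This holds uniformly over all designs, all parameter values and all independent nonnegative responses with the stated mean and variance bound. We also determine the worst-case order of its expected deviance. To our knowledge, these are the first such results under two moments alone. They concern the estimator in everyday use, which needs neither a tuning parameter nor the value of $\sigma^2$.

Section 2 defines the estimator and Section 3 states the main results. Section 4 treats logistic regression, the logarithmic link, and local and additive fitting. Section 5 compares the results with those for least squares, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Quasi-likelihood estimation

### 2.1 The model

The covariates are regarded as fixed. For a random design, the results apply conditionally. Given a variance function $V$, let
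$$D(y,m)=\int_m^y\frac{y-t}{V(t)}\,dt .$$
This is half the usual unit deviance, and $-D(y,m)$ is the quasi-likelihood. For $V(t)=t$ it equals
$$K(y,m)=y\log(y/m)-y+m .$$
With vector arguments, $D$ and $K$ denote sums over coordinates. Other functions act coordinatewise. We use two conditions.

**(1)** $Y_1,\dots,Y_n$ are independent and nonnegative, with $EY_i=m_i>0$ and $\operatorname{var}(Y_i)\le\sigma^2V(m_i)$.

**(2)** $V$ is positive and continuous on $(0,\infty)$, $V(t)/t$ is nondecreasing, and $D(0,t)<\infty$.

Let $g$ be the canonical link, so that $g'=1/V$. Let $L\subset\mathbb R^n$ be the column space of the design matrix, of dimension $d\ge1$, and let $o$ be a known offset. The model is
$$\mathcal M=\{m'\in(0,\infty)^n:\ g(m')\in o+L\}.$$

### 2.2 The estimator

Write $u\equiv y$ when $u-y$ is orthogonal to $L$. The quasi-likelihood equations ask for $\hat m\in\mathcal M$ with $\hat m\equiv Y$. They may have no solution when some responses are zero. To cover every sample, fix $m'\in\mathcal M$ and define
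$$\hat m=\arg\min\{D(u,m'):\ u\ge0,\ u\equiv Y\}.\tag{2.1}$$

The objective is continuous, strictly convex and coercive, so there is a unique minimizer. Changing $m'$ adds an affine function with gradient in $L$, which is constant on the constraint set. Hence $\hat m$ does not depend on $m'$. If the quasi-likelihood equations have a solution, taking it as $m'$ shows that it equals $\hat m$.

Definition (2.1) is the familiar dual description of the estimator (Csiszár, 1975). For $V(t)=t$ it gives the extended maximum likelihood fit (Fienberg and Rinaldo, 2012).

Our loss is $D(\hat m,m)$. When $m$ and $\hat m$ lie in $\mathcal M$, it equals $D(Y,m)-D(Y,\hat m)$, the log quasi-likelihood ratio at the truth. For $V(t)=t$ it also bounds the squared error on the variance-stabilizing scale, because
$$K(y,m)\ge(\sqrt y-\sqrt m)^2.\tag{2.2}$$

## 3 Finite-sample properties

Throughout, $C$ denotes an absolute constant whose value may change. Put
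$$s_i=\frac{m_i^2}{\sigma^2V(m_i)},\qquad S=\max(1,s_1,\dots,s_n),\qquad \kappa=\max_i\frac{V(m_i)D(0,m_i)}{m_i^2}.$$
Thus $s_i$ is the squared signal-to-noise ratio of $Y_i$. For $V(t)=t^{2-\alpha}$ with $0<\alpha\le1$, we have $\kappa=1/\alpha$. For the negative binomial variance $t+t^2/r$, we have $\kappa\le1+\log(1+\max_im_i/r)$.

**Theorem 1.** *Assume Conditions (1) and (2), and let $m\in\mathcal M$. Then, for every design,*
$$E\,D(\hat m,m)\le C\kappa\sigma^2\min\{n,\ d\log(enS/d)\}.\tag{3.1}$$
*Moreover, for every $0<\delta<1$,*
$$\Pr\Big\{D(\hat m,m)>C\kappa\sigma^2\,\frac{d\log(en/\delta)}{\delta}\Big\}\le\delta.\tag{3.2}$$

For power variance functions, the bound (3.2) does not involve the means at all. It applies even when the coefficients cannot be estimated consistently, and when the estimated coefficients are infinite with high probability.

The bound (3.1) cannot be improved for this estimator.

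**Theorem 2.** *Let $V(t)=t$, $3\le d\le n$, $S_0\ge1$ and $\sigma>0$. There are a $d$-dimensional model $\mathcal M$ and independent nonnegative responses with mean $m\in\mathcal M$, variances $\sigma^2m_i$ and $S\le S_0$, such that*
$$E\,D(\hat m,m)\ge C^{-1}\sigma^2\min\{n,\ d\log(enS_0/d)\}.$$

The factor $\kappa$ is also needed. Take $n=d=1$ and $s_1\ge1$. Let $Y_1$ have the two-point law with mean $m_1$, variance $\sigma^2V(m_1)$ and an atom at zero. That atom has probability $1/(1+s_1)$, so $E\,D(\hat m,m)\ge\kappa\sigma^2/2$. In particular, the risk is infinite for $V(t)=t^2$.

The idea behind Theorem 1 is as follows. By (2.1), it suffices to find a nonnegative vector close to $m$ that has the same $d$ linear statistics as $Y$. Weighted least squares gives a vector that is close enough, but it may have negative entries. We show that nonnegativity can be enforced at a cost of order $d$ for each dyadic scale of the noise.

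## 4 Applications to specific models

### 4.1 Logistic regression

Let $0\le Y_i\le N_i$, and use the variance functions $V_i(t)=t(1-t/N_i)$ with the logit link. The responses need not be integers. Now
$$D(u,m)=K(u,m)+K(N-u,N-m),$$
and the minimum in (2.1) is taken over $0\le u\le N$.

**Theorem 3.** *Let the $Y_i$ be independent, with means in a $d$-dimensional logistic model and variances at most $\sigma^2V_i(m_i)$. Put $B=\max(1,\max_iN_i/\sigma^2)$. Then, for every design,*
$$E\,D(\hat m,m)\le C\sigma^2d\,\log(enB/d)\,\log(eB).$$

### 4.2 The logarithmic link

Power variance functions are usually combined with the logarithmic link, which is canonical only when $\alpha=1$. The next result covers this combination. It also allows the fitting algorithm to be stopped early.

**Theorem 4.** *Assume Condition (1) with $V(t)=t^{2-\alpha}$, $0<\alpha\le1$, and let $\log m\in o+L$. There is a random variable $Z\ge0$ with $EZ\le C\sigma^2d\log(enS/d)$ such that, simultaneously for all $\tilde m$ with $\log\tilde m\in o+L$,*
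$$\sum_i(\tilde m_i^{\alpha/2}-m_i^{\alpha/2})^2\le Z+2\alpha\{D(Y,\tilde m)-D(Y,m)\}.$$

The last term is nonpositive at the maximum quasi-likelihood estimator. A one-step or multi-step estimator obeys a bound of the same order whenever its quasi-likelihood is within $O(\sigma^2d)$ of the supremum.

### 4.3 Local and additive Poisson regression

In nonparametric regression the model holds only approximately.

**Theorem 5.** *Assume Condition (1) with $V(t)=t$. Whether or not $m\in\mathcal M$,*
$$E\sum_i(\sqrt{\hat m_i}-\sqrt{m_i})^2\le4\inf_{m'\in\mathcal M}\sum_i\frac{(m_i-m_i')^2}{m_i'}+C\sigma^2d\log(enS/d).$$

If some $m'\in\mathcal M$ has $\max_i|\log(m_i/m_i')|\le b\le1$, the first term is at most $8b^2\sum m_i$.

Consider the local quasi-likelihood fit of degree $p$ at a point $x$, where $m_i=\exp\{\eta(X_i)\}$. Let the kernel weights $\omega_i\in[0,1]$ vanish when $|X_i-x|>h$, and let $n_h$ of them be positive. The local fit is (2.1) applied to the responses $\omega_iY_i$ with offsets $\log\omega_i$. These responses again satisfy Condition (1). Its fitted means therefore obey
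$$E\sum_i\omega_i(\sqrt{\hat m_i}-\sqrt{m_i})^2\le8b^2\sum_i\omega_im_i+C\sigma^2(p+1)\log(en_hS),$$
provided that $b=\sup|\eta^{(p+1)}|\,h^{p+1}/(p+1)!\le1$. This bias–variance bound holds however the design points are placed and however few events the window contains.

Next let $\eta$ be additive on $[0,1]^q$, with components whose $r$th derivatives are bounded by $M$. Fit each component by piecewise polynomials of degree $r-1$ on $k$ equal intervals. Then $d\le qkr$, and we may take $b=qMk^{-r}$. Suppose that $q,r,M,\sigma$ are fixed and the means are bounded above. The choice $k\asymp(n/\log n)^{1/(2r+1)}$ gives
$$n^{-1}E\sum_i(\sqrt{\hat m_i}-\sqrt{m_i})^2=O\{(\log n/n)^{2r/(2r+1)}\}.$$
Up to the logarithm, this is the rate of Stone (1986). Here it holds at the design points with two moments, no design density and no lower bound on the means.

## 5 Comparisons with least squares

Theorem 2 separates two ways in which quasi-likelihood falls short of linear least squares. Take $\sigma=1$.

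The term $d\log(en/d)$ comes from small means. It is present even for Poisson data, because an isolated event can force the fit to interpolate it.

The term $d\log S$ comes from large means. With only two moments specified, a response with mean $m_i$ may be zero with probability about $1/m_i$. If the means and covariates range over many scales, each such zero can cost a deviance of order $m_i$. The construction in the Appendix has expected deviance at least $n/4$ with a single parameter. By (3.2), the deviance in that example is nevertheless $O_P(\log n)$.

Theorem 1 does not follow from the small complexity of the model alone. Take $n\ge3$, let $L$ consist of the quadratic polynomials in $i$, and put $m_i=n^{-1/2}$. Let $Y_i=\sqrt n$ with probability $1/n$, and $Y_i=0$ otherwise. The variances are at most one. Fit the log-linear model by nonlinear least squares, which is quasi-likelihood with $V=1$ and a noncanonical link.

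With probability at least $e^{-1}$, exactly one response is nonzero. Then $Y$ lies in the closure of the model, the fit equals $Y$, and its squared error is $n-1$. Thus the family of means that is harmless in Theorem 1 can produce a loss of order $n$, with constant probability, when it is paired with another variance function.

## 6 Concluding remarks

For independent nonnegative responses with variance proportional to the mean, two moments suffice for a finite-sample theory of the ordinary log-linear fit. The cost relative to least squares is one logarithmic factor, whose order is given by Theorems 1 and 2.

Some dependence can be allowed. Suppose that the observations can be split into $r$ classes, with independence within each class. Applying the Proposition of the Appendix to each class multiplies (3.1) by at most $r$. This covers time series with a finite range of dependence.

The bounds concern sums over design points, and do not control coefficients or extrapolated values. We have not shown that a fixed number of Newton steps reaches the accuracy required in Section 4.2. We also do not know whether the second logarithm in Theorem 3 is necessary, or whether Theorem 1 holds for responses that are merely uncorrelated.

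## Appendix: Proofs

### A.1 Preliminaries

In this appendix $L$ is any subspace of dimension at most $d$. The main step is the following result, which involves no model for the means.

**Proposition.** *Let $1\le d\le n$ and $S\ge1$. Let $Y_1,\dots,Y_n$ be independent and nonnegative, with means $m_i\in(0,S]$ and variances at most $m_i$. Then*
$$E\min\{K(u,m):\ u\ge0,\ u\equiv Y\}\le Cd\log(enS/d).$$

We often work on a block of coordinates, with $L$ restricted to that block. If $u\equiv Y$ on each block of a partition, then $u\equiv Y$. When a convex problem has several minimizers, we take the one of least norm, which is a measurable choice.

Let
$$c(t)=e^t-1-t,\qquad\beta(x)=(1+x)\log(1+x)-x,\qquad\mathcal B(v)=\sum_im_i\beta(|v_i|/m_i).$$
For $w\ge0$, the convex conjugate of $wc$ is $v\mapsto K(w+v,w)$, with value $+\infty$ for $v<-w$.

The function $\beta$ is convex and $\beta(x)/x^2$ decreases on $(0,\infty)$. On $[0,1]$ we have $x^2/3\le\beta(x)\le x^2/2\le K(1-x,1)\le x^2$. Consequently, for $u\ge0$,
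$$\mathcal B(u-m)\le K(u,m)\le3\mathcal B(u-m),\qquad\mathcal B(v+v')\le2\mathcal B(v)+2\mathcal B(v').\tag{A.1}$$

If a scalar variable $v$ has $E|v|\le t$ and $Ev^2\le4m$, then
$$E\,m\beta(|v|/m)\le t\log(1+4/t)\le2\sqrt t.\tag{A.2}$$
To see this, use $\beta(x)\le x\log(1+x)$ and apply Jensen's inequality under the law weighted by $|v|$. Then use the fact that $t\log(1+4/t)$ increases in $t$.

We also use the standard change-of-measure inequality. Let $\pi$ be a fixed probability measure, and let $T(\omega)$ be random with $Ee^{T(\omega)}\le1$ for each $\omega$. Then
$$E\sup_\rho\Big\{\int T\,d\rho-\mathrm{KL}(\rho,\pi)\Big\}\le E\log\int e^Td\pi\le0.\tag{A.3}$$

### A.2 Clipped linear functions

The first lemma bounds an offset process, in the sense of Liang, Rakhlin and Sridharan (2015). It matters that the bound has no logarithm and tends to zero as $\lambda\to\infty$.

The proof combines Gaussian perturbation, as in Audibert and Catoni (2011), with leverages computed from an auxiliary sample, as in Cohen *et al.* (2015). Clarkson, Wang and Woodruff (2019) study the same truncated norm for another purpose.

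**Lemma 1.** *Let $\xi_i$ be independent, with $|\xi_i|\le1$ and $E|\xi_i|=a_i$. Let $\psi$ be 1-Lipschitz, and constant on each of $(-\infty,-2]$ and $[2,\infty)$. Put $M(f)=\sum a_i\min(f_i^2,1)$. For every $\lambda>0$,*
$$E\sup_{f\in L}\Big\{\sum_i(\xi_i-E\xi_i)\psi(f_i)-\lambda M(f)\Big\}\le Cd/\lambda.$$

**Proof.** *Reductions.* Each of the following steps changes only absolute constants.

Symmetrization replaces $\xi_i-E\xi_i$ by $r_i|\xi_i|$, where the $r_i$ are independent random signs. Jensen's inequality then replaces this by $\zeta_i=r_i\delta_i$, where the $\delta_i$ are independent Bernoulli$(a_i)$ variables.

Let $\Phi$ be the standard normal distribution function, and put $\psi_*(t)=2\Phi(t/\sqrt2)-1$. Then $|\psi(t)-\psi(t')|\le C|\psi_*(t)-\psi_*(t')|$. The contraction inequality, which remains valid with an additive offset (Meir and Zhang, 2003), replaces $\psi$ by $C\psi_*$. It therefore suffices to treat $\sum\zeta_i\psi_*(f_i)$.

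*A bound on fixed sets.* For a set $U$ of indices, put
$$a(U)=\sum_{i\in U}a_i,\qquad R_U=\sup_{f\in L}\sum_{i\in U}\zeta_i\psi_*(f_i).$$
We claim that, for $0<\theta\le1$,
$$\log Ee^{\theta R_U}\le2\theta^2a(U)+b_\theta,\tag{A.4}$$
where $b_1=0$, and $b_\theta=Cd$ for $\theta<1$.

Let $s=\sum_{i\in U}\delta_i$, so that $Ee^{\theta^2s}\le e^{2\theta^2a(U)}$. For $\theta=1$, the claim follows from $R_U\le s$.

For $\theta<1$, note that $\psi_*$ is an average of the functions $\operatorname{sign}(\cdot-t)$, and that the sets $\{i:f_i>t\}$ have VC dimension at most $d+1$. The chaining bound for VC classes gives $E(R_U\mid\delta)\le C\sqrt{ds}$. The bounded differences inequality then gives
$$\log E(e^{\theta R_U}\mid\delta)\le C\theta\sqrt{ds}+\theta^2s/2\le Cd+\theta^2s.$$
Both inequalities are in Boucheron, Lugosi and Massart (2013). This proves (A.4).

*The reference measure.* Fix $\nu,\gamma>0$. Under $\pi$, let $Z_i$ be independent Poisson$(\nu a_i)$ variables. Given $Z$, let $G$ be the centered Gaussian vector in $L$ with density proportional to $\exp\{-\frac12\sum(Z_i+\gamma)G_i^2\}$.

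Put $h_i=h_i(Z)=\operatorname{var}(G_i\mid Z)$ and $U=\{i:h_i>1\}$. For $i\notin U$, let
$$\psi_i(t)=2\Phi\big(t/\sqrt{2-h_i}\big)-1,$$
so that $|\psi_i(t)|\le\min(|t|,1)$. Define
$$T(Z,G)=\sum_{i\notin U}\{\theta\zeta_i\psi_i(G_i)-\theta^2a_i\psi_i(G_i)^2\}+\theta R_U-2\theta^2a(U)-b_\theta .$$
For $|t|\le1$ we have $Ee^{t\zeta_i}\le e^{a_it^2}$. Independence and (A.4) therefore give $Ee^{T}\le1$ for each fixed $(Z,G)$.

*The change of measure.* For $f\in L$, obtain $\rho_f$ from $\pi$ by two changes. First, set $Z_i=0$ whenever $|f_i|>1$. Second, given the resulting $Z$, shift the mean of $G$ to $f$. Then
$$\mathrm{KL}(\rho_f,\pi)=\nu\sum_{|f_i|>1}a_i+\frac\nu2\sum_{|f_i|\le1}a_if_i^2+\frac\gamma2\|f\|^2\le\nu M(f)+\frac\gamma2\|f\|^2 .$$

Under $\rho_f$, given $Z$ and for $i\notin U$, the variable $\psi_i(G_i)$ has mean exactly $\psi_*(f_i)$. Its second moment is at most $\min(f_i^2,1)+h_i$. Also $R_U\ge\sum_{i\in U}\zeta_i\psi_*(f_i)$. Hence
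$$\int T\,d\rho_f\ge\theta\sum_i\zeta_i\psi_*(f_i)-\theta^2M(f)-2\theta^2\sum_ia_iE_{\rho_f}\min(h_i,1)-b_\theta .$$

To bound the last sum, note that $\sum Z_ih_i\le d$, and that increasing $Z_i$ by one changes $h_i$ to $h_i/(1+h_i)$. For $|f_i|\le1$, the Poisson summation identity gives
$$E_{\rho_f}(Z_ih_i)=\nu a_iE_{\rho_f}\frac{h_i}{1+h_i}\ge\frac{\nu a_i}2E_{\rho_f}\min(h_i,1).$$
The indices with $|f_i|>1$ contribute at most $M(f)$. Thus
$$\sum_ia_iE_{\rho_f}\min(h_i,1)\le M(f)+2d/\nu .$$

Apply (A.3), and let $\gamma\downarrow0$ by monotone convergence. We obtain
$$E\sup_{f\in L}\Big\{\theta\sum_i\zeta_i\psi_*(f_i)-(3\theta^2+\nu)M(f)\Big\}\le4\theta^2d/\nu+b_\theta .$$
For $\lambda\ge4$, take $\theta=1$ and $\nu=\lambda-3$. For $\lambda<4$, take $\theta=\lambda/4$ and $\nu=\theta^2$. ∎

### A.3 Bounded responses

**Lemma 2.** *Let $b\ge1$ and $A\in\{1,2,4,\dots\}$. Let $y_i$ be independent, with means $m_i>0$, variances at most $m_i$, and $0\le y_i\le\min(b,e^Am_i)$. There is $u=u(y)\equiv y$ such that each $u_i$ lies in the smallest interval containing $y_i$ and $[m_i/2,3m_i/2]$, and*
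$$E\Big\{\mathcal B(u-m)+A\sum_{u_i<m_i/4}m_i\Big\}\le CAd\log(eb).$$

**Proof.** Put $\varepsilon=y-m$ and $z_i^0=\varepsilon_i/m_i$, and write $u_i=m_i(1+z_i)$. Let $I_i$ be the smallest interval containing $z_i^0$ and $[-\frac12,\frac12]$. Define the convex function
$$\Gamma(z)=\begin{cases}z^2,&|z|\le\frac12,\\ \frac14+A(|z|-\frac12),&|z|>\frac12.\end{cases}$$
We have $\beta(|z|)\le4\Gamma(z)$ for $|z|\le e^A$, and $A\le4\Gamma(z)$ for $z<-\frac34$. It therefore suffices to bound the expectation of
$$H=\min\Big\{\sum_im_i\Gamma(z_i):\ z_i\in I_i,\ u\equiv y\Big\}.$$
The intervals are compact, so the minimax theorem gives
$$H=\sup_{f\in L}\sum_im_i\min_{z\in I_i}\{\Gamma(z)+(z_i^0-z)f_i\}.$$

Write $[t]_a=\max\{-a,\min(t,a)\}$. Let $\chi(t)=t^2/4$ for $|t|\le1$, and $\chi(t)=|t|/2-1/4$ otherwise. The inner minimum is at most $z_i^0[f_i]_A-\chi([f_i]_A)$. This follows by choosing

- $z=[f_i]_1/2$ when $|f_i|\le A$;
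- $z=\max(z_i^0,\frac12)$ when $f_i>A$;
- $z=\min(z_i^0,-\frac12)$ when $f_i<-A$.

Hence
$$H\le\sup_{f\in L}\sum_i\{\varepsilon_i[f_i]_A-m_i\chi([f_i]_A)\}.$$

Put $\psi_0(t)=[t]_1$ and $\psi_1(t)=[t]_2-[t]_1$. With sums over the powers of two $1\le a<A$,
$$[t]_A=\psi_0(t)+\sum_aa\,\psi_1(t/a),$$
$$\min(t^2,1)+\sum_aa\min(t^2/a^2,1)\le5\min(t^2,|t|,A)\le20\chi([t]_A).$$
Since $L$ is invariant under scaling, it follows that $H\le W(\psi_0)+(A-1)W(\psi_1)$, where
$$W(\psi)=\sup_{f\in L}\sum_i\Big\{\varepsilon_i\psi(f_i)-\frac{m_i}{20}\min(f_i^2,1)\Big\}.$$

Split $\varepsilon_i$ into the pieces $\varepsilon_i^{(0)}=\varepsilon_i1\{|\varepsilon_i|\le1\}$ and
$$\varepsilon_i^{(j)}=\varepsilon_i1\{2^{j-1}<|\varepsilon_i|\le2^j\},\qquad1\le j\le\lceil\log_2b\rceil .$$
Nonnegativity gives $E|\varepsilon_i|\le2m_i$. Therefore
$$\sum_j2^jE|\varepsilon_i^{(j)}|\le E|\varepsilon_i|+2E\varepsilon_i^2\le4m_i.$$

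Apply Lemma 1 to $\xi=2^{-j}\varepsilon^{(j)}$ with $\lambda=2^j/80$, multiply by $2^j$, and sum over $j$. The centered pieces add up to $\varepsilon$, and the penalty weights add up to at most $m_i/20$. Each scale contributes at most $Cd$. Thus $EW(\psi)\le Cd\log(eb)$ for both choices of $\psi$. ∎

### A.4 Rare positive jumps

Using Lemma 2 for unbounded responses would cost a second logarithm. The next lemma avoids this by adding independent copies of the noise until the jumps are no longer rare. The final step, which contracts a log-concave measure, is related to the volume argument of Hazan, Agarwal and Kale (2007).

**Lemma 3.** *Let $\xi_i\in[0,1]$ be independent with means $a_i$. For every integer $k\ge1$,*
$$E\sup_{f\in L}\Big\{\langle\xi-a,f\rangle-2k\sum_ia_ic(f_i)\Big\}\le\frac{2d\log2}{k}.$$

**Proof.** Discard the coordinates with $a_i=0$. By monotone convergence, we may restrict $f$ to a closed ball in $L$. Let $\hat f=\hat f(\xi)$ be the maximizer. Take independent copies $\xi^1,\dots,\xi^k$ of $\xi$, and put
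$$X=\sum_j\xi^j,\qquad\mu=ka,\qquad F=\sum_j\{\hat f(\xi^j)-E\hat f\}\in L .$$
Independence gives
$$E\langle X-\mu,F\rangle=kE\langle\xi-a,\hat f\rangle,\qquad w_i:=\log Ee^{F_i}\le kE\,c(\hat f_i).\tag{A.5}$$

Define the convex function $\Psi(f)=\sum\mu_ic(f_i-w_i)$. Since $EF=0$ and $Ee^{F_i-w_i}=1$, we have $E\Psi(F)=\sum\mu_iw_i$.

For every real $t$, $Ee^{t(X_i-\mu_i)}\le e^{\mu_ic(t)}$. Thus
$$T(f)=\langle X-\mu,f-w\rangle-\Psi(f)$$
satisfies $Ee^{T(f)}\le1$.

Let $\pi$ have density proportional to $e^{-\Psi}$ on $L$. This is integrable because $\Psi$ grows at least linearly. Let $G\sim\pi$ be independent of the copies. Given $F$, let $\rho$ be the law of $(F+G)/2$. A change of variables gives
$$\mathrm{KL}(\rho,\pi)\le d\log2+E_G\Psi\{(F+G)/2\}-E\Psi(G).$$
By (A.3) and then convexity,
$$\tfrac12E\langle X-\mu,F\rangle\le d\log2+2E\Psi\{(F+G)/2\}-E\Psi(G)\le d\log2+\sum_i\mu_iw_i .$$
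Substituting (A.5) and multiplying by $2/k$ completes the proof. ∎

### A.5 Proof of the Proposition

Put $\Lambda=\log(enS/d)$. Split the indices into the three blocks
$$m_i<(d/n)^2,\qquad(d/n)^2\le m_i\le1,\qquad m_i>1.$$
By (A.1), it suffices to find on each block a vector $u^*\ge0$ with $u^*\equiv Y$ and $E\mathcal B(u^*-m)\le Cd\Lambda$.

On the first block take $u^*=Y$. By (A.2) with $t=2m_i$, each index costs at most $3d/n$. Now fix either of the other two blocks.

*Step 1: separating the jumps.* Let $\tau_i=64\max(m_i,1)$. On $\{Y_i>\tau_i\}$ we have $Y_i\le2(Y_i-m_i)$. Hence
$$E(Y_i^2;Y_i>\tau_i)\le4m_i,\qquad E(Y_i;Y_i>\tau_i)\le m_i/16.$$

Generate the responses as follows, independently over $i$. Draw $Y_i^\circ$ from the law of $Y_i$ given $Y_i\le\tau_i$. Independently, with probability $\Pr(Y_i>\tau_i)$, replace it by a draw from the law of $Y_i$ given $Y_i>\tau_i$. Then $Y=Y^\circ+J$ with $J\ge0$.

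Let $E'$ denote expectation given $Y^\circ$. Under $E'$ the $J_i$ are independent, and
$$E'J_i\le m_i/16,\qquad E'J_i^2\le4m_i.\tag{A.6}$$
Put $y=E'Y$, so that $Y=y+(J-E'J)$. The $y_i$ are independent, with means $m_i$ and variances at most $m_i$. They satisfy $0\le y_i\le65\max(m_i,1)$.

*Step 2: the bounded part.* Apply Lemma 2 to $y$, with the following choices.

- On the second block, take $b=65$, and let $A$ be the least power of two with $e^A\ge65(n/d)^2$.
- On the third block, take $b=65S$ and $A=8$.

In both cases $A\log(eb)\le C\Lambda$ and $\log(1+4/m_i)\le A$. We obtain $u\equiv y$, determined by $Y^\circ$. Call an index *low* if $u_i<m_i/4$. Then
$$E\Big\{\mathcal B(u-m)+A\sum_{\text{low}}m_i\Big\}\le Cd\Lambda.\tag{A.7}$$

*Step 3: low indices.* At a low index, put $u_i^*=u_i+J_i-E'J_i$. The interval condition in Lemma 2 forces $u_i\ge y_i$, so $u_i^*\ge Y_i\ge0$. By (A.2) and (A.6),
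$$E'\,m_i\beta(|u_i^*-u_i|/m_i)\le m_i\log(1+4/m_i)\le Am_i .$$
The expected sum of these costs is controlled by (A.7).

*Step 4: the remaining indices.* Work conditionally on $Y^\circ$, and restrict to the indices that are not low. Let $b_j=128\cdot2^j$, and let $r\ge0$ be the least integer with $b_r\ge S(n/d)^2$. Then $r+1\le C\Lambda$.

Split $J_i$ according to its value. Let $J_i^{(0)}$ be the piece on $[0,b_0]$, let $J_i^{(j)}$ be the piece on $(b_{j-1},b_j]$ for $1\le j\le r$, and let $J_i^\infty$ be the piece on $(b_r,\infty)$. Put
$$w_i=\sum_{j=0}^r2^{j+1}E'J_i^{(j)},\qquad\bar J=\sum_{j=0}^r(J^{(j)}-E'J^{(j)}).$$
By (A.6),
$$w_i+E'J_i^\infty\le2E'J_i+E'J_i^2/32\le m_i/4.\tag{A.8}$$

Apply Lemma 3 to $J^{(j)}/b_j$ with $k=2^j$, multiply by $b_j$, and sum over $j$. This gives
$$E'\sup_{f\in L}\Big\{\langle\bar J,f\rangle-\sum_iw_ic(f_i)\Big\}\le256d(r+1).$$
The function $c$ is finite everywhere. By Fenchel duality, the supremum therefore equals $K(w+v,w)$ for some $v\ge-w$ with $v\equiv\bar J$. Here $v_i=0$ if $w_i=0$.

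The quantity $m\beta(|v|/m)$ decreases in $m$, and $w_i\le m_i$. Hence (A.1) gives
$$E'\mathcal B(v)\le E'K(w+v,w)\le Cd\Lambda .$$

Let $v^\infty=J^\infty-E'J^\infty$. Then $E'|v_i^\infty|\le8m_i/b_r\le8(d/n)^2$, so (A.2) gives $E'\mathcal B(v^\infty)\le6d$.

On these indices put $u^*=u+v+v^\infty$. This is nonnegative by (A.8), since $u_i\ge m_i/4$.

*Conclusion.* On the whole block, $u^*\equiv y+J-E'J=Y$. Combining Steps 3 and 4 with (A.7) and (A.1) gives $E\mathcal B(u^*-m)\le Cd\Lambda$. ∎

### A.6 Proofs of the theorems

**Proof of Theorem 1.** We first compare $D$ with $K$. Since $t/V(t)$ is nonincreasing, $\kappa\ge1$. For the same reason, $y\ge m_i$ implies $D(y,m_i)\le\{m_i/V(m_i)\}K(y,m_i)$.

For $y=rm_i$ with $0\le r<1$,
$$D(y,m_i)\le(1-r)\int_y^{m_i}\frac{t\,dt}{V(t)}\le(1-r)^2D(0,m_i),$$
while $K(y,m_i)\ge m_i(1-r)^2/2$. With $a_i=m_i/\{\sigma^2V(m_i)\}$, both cases give
$$D(y,m_i)\le2\kappa\sigma^2K(a_iy,s_i).$$

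The variables $Y_i'=a_iY_i$ have means $s_i$ and variances at most $s_i$. Let $L'=\{(f_i/a_i)_i:f\in L\}$. By (2.1) with $m'=m$,
$$D(\hat m,m)\le2\kappa\sigma^2\min\{K(u,s):\ u\ge0,\ u-Y'\perp L'\}.$$
The Proposition gives the logarithmic bound in (3.1). The other bound follows by taking $u=Y'$ and using $K(y,s)\le(y-s)^2/s$.

For (3.2), split the indices at $s_i=2d/\delta$. On the block $s_i\le2d/\delta$, use the Proposition and Markov's inequality. Except with probability $\delta/2$, this block costs at most $Cd\log(en/\delta)/\delta$. If it has fewer than $d$ indices, the choice $u=Y'$ suffices.

On the other block, let $v$ minimize $Q=\sum v_i^2/s_i$ subject to $v-(Y'-s)\perp L'$. The minimum is the squared norm of the projection of $(Y'-s)/\sqrt s$ onto a space of dimension at most $d$. Hence $EQ\le d$, and $Q\le2d/\delta$ except with probability $\delta/2$. On that event, $|v_i|\le\sqrt{s_iQ}\le s_i$. So $u=s+v$ is feasible and costs at most $Q$. ∎

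**Proof of Theorem 2.** By scaling, take $\sigma=1$. Enlarging $L$ can only increase the minimum in (2.1). It therefore suffices to construct spaces of dimension at most $d$. We use the offset $\log m$ and direct sums of blocks. Unused coordinates have zero covariates and Poisson$(1)$ responses.

*Small means.* Take a block of $q\ge3$ independent Poisson$(1/q)$ responses, with $L$ the quadratic polynomials in the index. With probability $e^{-1}$, one response $Y_j$ equals one and all others vanish. Testing the constraint against the polynomials $(i-j)^2$ and $1$ shows that $Y$ is then the only feasible vector. Its loss is $\log q$.

Use $\lfloor d/3\rfloor$ such blocks, with $q=\lfloor3n/d\rfloor$. The risk is at least $C^{-1}d\log(en/d)$.

*Large means.* Let $R=32$. Take a block of $q$ points with one covariate,
$$m_l=R^{3l},\qquad x_l=R^{-2l},\qquad l=1,\dots,q .$$
Let $Y_l=0$ with probability $1/(m_l+1)$, and $Y_l=m_l+1$ otherwise. Its mean and variance both equal $m_l$. By conjugacy, for every $f\in L$,
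$$K(\hat m,m)\ge\sum_l\{Y_lf_l-m_l(e^{f_l}-1)\}.$$

Suppose that $Y_j=0$, and take $f_l=-t_l$ with $t_l=R^{2(j-l)}$. The $j$th term is $m_j(1-e^{-1})$. Every other term is at least
$$-t_l-m_l\min(t_l,t_l^2)\ge-2m_jR^{-|l-j|}.$$
The loss is therefore at least $m_j(1-e^{-1}-4/31)\ge m_j/2$.

The events that $j$ is the last index with $Y_j=0$ are disjoint, and have probabilities at least $1/(2m_j)$. So the block has risk at least $q/4$. Use $d$ blocks, with
$$q=\min\Big\{\lfloor n/d\rfloor,\ \Big\lfloor\frac{\log S_0}{3\log R}\Big\rfloor\Big\}.$$
If this $q$ is zero, the first construction already suffices. Otherwise the larger of the two risks has the stated order. ∎

**Proof of Theorem 3.** Divide $Y$, $m$ and $N$ by $\sigma^2$. Where $m_i>N_i/2$, replace $Y_i$ by $N_i-Y_i$ and change the sign of that coordinate of $L$. We may thus assume that $m_i\le N_i/2$, $N_i\le B$ and $\operatorname{var}(Y_i)\le m_i$. For $0\le u_i\le N_i$,
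$$K(N_i-u_i,N_i-m_i)\le2(u_i-m_i)^2/N_i\le4K(u_i,m_i).$$
Hence $D(u,m)\le15\mathcal B(u-m)$.

On the indices with $m_i<(d/n)^2$, take $u=Y$ and use (A.2). On the others, apply Lemma 2 with $b=B$ and with $A$ the least power of two such that $e^A\ge B(n/d)^2$. Its interval condition ensures that $0\le u_i\le N_i$. Since $A\le C\log(enB/d)$, the result follows. ∎

**Proof of Theorem 4.** Put $Y_i'=Y_im_i^{\alpha-1}/\sigma^2$. This has mean $s_i=m_i^\alpha/\sigma^2$ and variance at most $s_i$. Let $u$ minimize $K(u,s)$ subject to $u\ge0$ and $u-Y'\perp L$. Set $Z=4\sigma^2K(u,s)$, whose mean is bounded by the Proposition.

Write $\tilde m=me^{f/\alpha}$ with $f\in L$. For $a<0$ we have $(e^{at}-1)/a\le t$. Applying this with $a=\alpha-1$ gives
$$D(Y,m)-D(Y,\tilde m)\le\frac{\sigma^2}\alpha\sum_i\{Y_i'f_i-s_i(e^{f_i}-1)\}=\frac{\sigma^2}\alpha\{K(u,s)-K(u,se^f)\}.$$
For $\alpha=1$ the first step is an equality. By (2.2) and the triangle inequality,
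$$\sum_i(\tilde m_i^{\alpha/2}-m_i^{\alpha/2})^2\le2\sigma^2\{K(u,s)+K(u,se^f)\}.$$
Combining the two displays proves the theorem. ∎

**Proof of Theorem 5.** Let $u$ minimize $K(u,m)$ subject to $u\ge0$ and $u\equiv Y$. For $m'\in\mathcal M$, put $t_i=\log(m_i/m_i')$. Then
$$K(u,m')=K(u,m)+K(m,m')+\sum_i(u_i-m_i)t_i .$$
Conjugacy bounds the last sum by $K(u,m)+\sum m_ic(t_i)$. Direct calculation gives
$$K(m_i,m_i')+m_ic(t_i)=(m_i-m_i')^2/m_i' .$$
By (2.1), therefore,
$$K(\hat m,m')\le K(u,m')\le2K(u,m)+\sum_i(m_i-m_i')^2/m_i' .$$
Now use (2.2), the triangle inequality, and $(\sqrt{m_i}-\sqrt{m_i'})^2\le(m_i-m_i')^2/m_i'$. They give
$$\sum_i(\sqrt{\hat m_i}-\sqrt{m_i})^2\le4K(u,m)+4\sum_i(m_i-m_i')^2/m_i' .$$
The Proposition, applied to $Y/\sigma^2$, completes the proof. ∎
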